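# Why Poisson(1)? A Square-Root Law for Exploration via Bootstrapped Policy Ensembles

Claude

*Autonomous unpublished manuscript*

## Abstract

Bootstrapped policy ensembles promise exploration without a prior or a reward model. POETS (Menet et al., 2026) trains each head on groups of $G$ responses, using $\mathrm{Poisson}(1)$ weights and a group-relative baseline. We ask how the bootstrap rate must depend on $G$, and answer this for exactly fitted tabular heads under weak regularization. For two actions, we determine the regret exponent of every instance, jointly in the horizon and the ensemble size. When the two reward laws are stochastically ordered, a sharp threshold follows. Large ensembles have logarithmic regret if a head keeps two given responses with probability below $1/G$. Above $1/G$, some Bernoulli instance has polynomial regret at every ensemble size. With independent weights, a head should therefore keep fewer than $\sqrt G$ responses on average. Under additive noise and with any number of actions, $\mathrm{Poisson}(1)$ guarantees logarithmic regret if and only if $G=2$. For $G=8$ and $G=16$, its regret can exceed $T^{0.73}$ and $T^{0.87}$. Sparser weights restore logarithmic regret for every group size.

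## 1 Introduction

The bootstrap is a popular substitute for a posterior in Thompson sampling. Naive versions can suffer linear regret, so guarantees usually rely on artificial data (Osband and Van Roy, 2015; Kveton et al., 2019; Wan et al., 2023). POETS uses none. Its heads start from the same reference policy and weight each response by an independent $\mathrm{Poisson}(1)$ variable. Menet et al. (2026) bound the regret of exact Thompson sampling and leave guarantees for the ensemble open.

The rate one comes from resampling independent observations. POETS, however, subtracts a baseline computed from the same group, so its heads learn only from *pairs* of responses. One lucky response makes all the others look bad. We show that this ties the admissible rate to the group size, and we make three contributions.

1. For two actions, we identify one number that governs both the regret and the probability that the ensemble abandons the best action (Theorem 1).
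2. We prove a sharp threshold for every exchangeable bootstrap that sometimes ignores a group. It depends only on the probability of keeping a pair (Theorem 2).
3. We extend the guarantees to any number of actions. The threshold stays exact for pairs and for whole-group masks. It holds within a factor of six for every scheme that ignores at least half of the groups (Theorem 3).

All results cover finite ensembles whose weights are drawn once and stored, as in POETS.

## 2 Preliminaries

**Setting.** We fix one context with actions $1,\dots,K$. Action $a$ yields independent rewards from a law $\nu_a$ on $[0,1]$ with mean $r(a)$. One may think of a solution strategy that succeeds with some probability. Action $1$ is best, with gap $\Delta:=r(1)-\max_{a\ne1}r(a)>0$. Each round generates $G\ge2$ responses, and the regret is

$$R_T:=\mathbb E\sum_{t=1}^T\sum_{j=1}^G\big(r(1)-r(a_{t,j})\big).$$

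A two-action instance is *ordered* if $\nu_1$ stochastically dominates $\nu_2$, as it does for Bernoulli rewards. An instance has *additive noise* if its laws are translates of one another. The noise need not be symmetric.

**Implicit rewards.** Fix a reference policy $\pi_{ref}$ with full support and a KL coefficient $\beta>0$. Up to a constant, a policy $\pi$ encodes the reward $r_\pi:=\beta\log(\pi/\pi_{ref})$. For a group with actions $a_j$, rewards $y_j$ and normalized weights $\rho_j$, put $g_j:=y_j-r_\pi(a_j)$. The POETS loss is

$$\sum_j\rho_j\Big(g_j-\sum_k\rho_kg_k\Big)^2=\sum_{j<k}\rho_j\rho_k(g_j-g_k)^2.\tag{1}$$

**Notation.** There are $n\ge1$ heads with average $\pi_{avg}$. We assume $T\ge2$ and write $N:=\min(n,T)$. Constants $c,C>0$ may change between lines. They may depend on the instance, $\pi_{ref}$, the bootstrap and any exponents in the statement, but never on $n$, $T$ or $\beta$.

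**Weak regularization.** Our theorems assume $\beta\le c/\log T$, so that exploration must come from the bootstrap. They then also hold for the KL-regularized soft regret, up to a factor two and an additive constant. Indeed, for a policy with $z=1-\pi(1)$, the two per-response regrets differ by at most $C\beta\,(z\log(e/z)+e^{-\Delta/\beta})$. For small $c$, this is at most $\Delta z/2+C/T$.

## 3 Method

To isolate the bootstrap, we give each head unlimited replay and let it minimize (1) exactly. Proofs are deferred to Appendix A.

### 3.1 Bootstrap schemes and exact fits

**Definition 1 (Bootstrap scheme).** A scheme is an exchangeable random vector $w\in\mathbb N_0^G$. Let $S$ be its support and $\rho:=w/\sum_jw_j$, with $\rho:=0$ if $w=0$. Its *pair retention* and *drop probability* are

$$\theta:=G\cdot\mathbb P(w_1>0,\ w_2>0),\qquad d:=\mathbb P(|S|\le1).$$

We require $0<d<1$.

Independent $\mathrm{Poisson}(\lambda)$ weights have $\theta=G(1-e^{-\lambda})^2$. A *group mask*, which keeps the whole group with probability $q$ and otherwise nothing, has $\theta=Gq$.

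> **Algorithm 1 (Exactly fitted POETS).** Initialize every head at $\pi_{ref}$. In each round:
> 1. Sample $G$ actions independently from $\pi_{avg}$ and observe their rewards.
> 2. For each head, draw and store an independent copy of $w$.
> 3. Set each head to a full-support policy minimizing its loss (1), summed over all groups so far. Among minimizers, choose the one with least $D_{KL}(\pi_{ref}\,\|\,\pi)$.

The last rule settles what the loss leaves undetermined. For two actions, it says that a head that has never compared them stays at $\pi_{ref}$.

For a pair of actions $e=(a,a')$ with $a<a'$, a group contributes

$$\Omega_e:=\sum_{\substack{j:\,a_j=a\\k:\,a_k=a'}}\rho_j\rho_k,\qquad X_e:=\sum_{\substack{j:\,a_j=a\\k:\,a_k=a'}}\rho_j\rho_k(y_j-y_k),\qquad \Xi_e:=X_e-(r(a)-r(a'))\,\Omega_e .$$

Let $\omega_e$ and $\zeta_e$ be a head's running sums of $\Omega_e$ and $\Xi_e$. Its *comparison graph* consists of the pairs with $\omega_e>0$. We drop the subscript when $K=2$.

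**Proposition 1 (Exact fits).** Let $\pi$ be a head and $\hat r:=r_\pi$. If action $1$ maximizes $\hat r$ on its connected component, then $\pi(1)\ge\pi_{ref}(1)$. Every other action $a$ in that component satisfies

$$\big|\hat r(1)-\hat r(a)-(r(1)-r(a))\big|\le\sum_{e:\,\omega_e>0}\frac{|\zeta_e|}{\max(\omega_e,\omega_{1a})}.\tag{2}$$

For $K=2$, the fitted gap $\hat r(1)-\hat r(2)$ equals $\sum X/\sum\Omega$, with $0/0:=0$.

### 3.2 The recovery exponent

Let $K=2$, and suppose that most heads wrongly prefer action $2$. When action $1$ appears in a group, it then usually appears once. We call such a group *lone*.

**Definition 2 (Recovery exponent).** For a lone group with rewards $Y\sim\nu_1\otimes\nu_2^{\otimes(G-1)}$, let $M_Y(u):=\mathbb E_w[e^{uX}]$ and

$$\alpha^*:=\sup\big\{\alpha\ge0:\ \mathbb E_Y[M_Y(u)^{-\alpha}]\le1\text{ for all }u\ge0\big\}.$$

By convexity, the admissible $\alpha$ form a closed interval starting at zero. The inner expectation measures how easily the bootstrap overturns misleading data. The outer one measures how often such data occur.

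## 4 Theory

We first show that lone groups alone determine the regret exponent.

**Theorem 1 (Exact exponent).** Let $K=2$. Then $\alpha^*\in(0,\infty]$. For each $\alpha>0$ other than $\alpha^*$, there are $c,C$ such that, for all $n$, $T$ and $\beta\le c/\log T$,

$$R_T\le C\,(\log T+TN^{-\alpha})\qquad\text{if }\alpha<\alpha^*,\tag{3}$$

$$R_T\ge c\,TN^{-\alpha}\qquad\text{if }\alpha>\alpha^*.\tag{4}$$

In the second case, with probability at least $cN^{-\alpha}$, the best action is generated at most $C\log(2N)$ times in all $T$ rounds.

For $n\ge T$, the regret is thus $\mathcal O(\log T)$ when $\alpha^*>1$. When $\alpha^*<1$, it has exponent $1-\alpha^*$, and further heads cannot lower that exponent. The next theorem says when this can happen.

**Theorem 2 (Sharp threshold).** Let $K=2$ and fix any scheme.

(a) If $\theta\le1$, every ordered instance has $\alpha^*\ge1/\theta$.

(b) For every $\alpha$ larger than

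$$\bar\alpha:=\frac{\log(1-1/G)}{\log(1-\theta/G)},$$

there are a Bernoulli instance and an additive-noise instance with $\alpha^*<\alpha$. Moreover, $\bar\alpha<1$ exactly when $\theta>1$.

At $\theta=1$ and $n\ge T$, ordered instances have regret $\mathcal O(T^\varepsilon)$ for every $\varepsilon>0$. For independent weights, $\theta<1$ means $\mathbb E|S|<\sqrt G$. Equivalently, two heads share less than one response per group on average.

> **Takeaway 1.** To recover reliably from bad luck, a head with independent weights should keep fewer than $\sqrt G$ of the $G$ responses. On ordered two-action instances, the critical Poisson rate is $\lambda_c=-\log(1-G^{-1/2})$.

With more actions, errors travel through the comparison graph, and we must control groups of every composition.

**Theorem 3 (Any number of actions).** Suppose that the noise is additive. Then (3) holds for every $K$ and every $\alpha\in(0,\alpha_0)$, with either choice below.

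(a) $\alpha_0=1/\theta$, provided $\theta\le1$ and $|S|\in\{0,1,G\}$ almost surely.

(b) $\alpha_0=\dfrac{1-d}{2\theta\log(1/d)}-1$, for any scheme.

Say that a scheme *explores* if, on every additive-noise instance with any number of actions, $R_T\le C\log T$ whenever $n\ge T$ and $\beta\le c/\log T$.

**Corollary 1.**

1. Independent $\mathrm{Poisson}(1)$ weights explore if and only if $G=2$.
2. A group mask explores if $q<1/G$, and does not if $q>1/G$.
3. A scheme with $d\ge1/2$ explores if $\theta\le1/6$, and does not if $\theta>1$.

> **Takeaway 2.** A policy ensemble can attain logarithmic regret without pseudo-rewards, a randomized prior or knowledge of the noise scale. Its bootstrap must become sparser as its groups grow.

## 5 Worked examples

The numbers in this section are evaluations of our formulas. We ran no experiments.

### 5.1 Poisson(1) at common group sizes

Menet et al. use $G=8$ for reinforcement learning and $G=16$ for most black-box tasks.

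| $G$ | 2 | 3 | 4 | 8 | 16 |
|---|---|---|---|---|---|
| $\theta$ at $\lambda=1$ | 0.799 | 1.20 | 1.60 | 3.20 | 6.39 |
| $\bar\alpha$ at $\lambda=1$ | 1.359 | 0.795 | 0.564 | 0.262 | 0.127 |
| Regret | $\mathcal O(\log T)$ | $\Omega(T^{0.20})$ | $\Omega(T^{0.43})$ | $\Omega(T^{0.73})$ | $\Omega(T^{0.87})$ |
| Critical rate $\lambda_c$ | 1.23 | 0.86 | 0.69 | 0.44 | 0.29 |

*Table 1: The upper bound holds on every ordered or additive-noise instance once $n\ge T^{0.8}$. Each lower bound holds on one fixed Bernoulli instance, for every $n$.*

### 5.2 Failure does not require a tiny gap

Take Bernoulli rewards with means $\mu_1>\mu_2$ and $\mathrm{Poisson}(1)$ weights. Let $B\sim\mathrm{Bin}(G-1,\mu_2)$ count the successes of action $2$ in a lone group. If the lone response fails, then $X\le0$. The inequality is strict exactly when the head keeps that response and some success. Hence

$$\lim_{u\to\infty}\mathbb E[M_Y(u)^{-\alpha}]\ge(1-\mu_1)\,\mathbb E\Big[\big(1-(1-e^{-1})(1-e^{-B})\big)^{-\alpha}\Big].$$

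Set $G=8$, $\mu_1=0.3$, $\mu_2=0.2$ and $\alpha=2/3$. Splitting into $B=0$, $B=1$ and $B\ge2$ bounds the right side below by

$$0.7\,(0.2097+0.3670\cdot1.405+0.4232\cdot1.694)>1.$$

Success rates of 30% and 20% therefore already force regret $\Omega(T^{1/3})$.

### 5.3 A repair for every group size

Let each head ignore a group on a fair coin toss, and otherwise use independent $\mathrm{Poisson}(1/\sqrt{3G})$ weights. Then $d\ge1/2$ and $\theta\le1/6$, so this scheme explores. Plain Poisson weights with $\lambda=G^{-2/3}/3$ also explore. There $\theta\le G\lambda^2$ and $d\ge e^{-\lambda G}$, so Theorem 3(b) gives $\alpha_0+1\ge1/(2G\lambda^2(1+\lambda G))>2$.

## 6 Related work

### 6.1 Bootstrapping and subsampling for exploration

Eckles and Kaptein (2014) study online bootstrap ensembles empirically, and Osband et al. (2016) train heads on randomly masked data. The closest guarantees are those of Kveton et al. (2019) and Wan et al. (2023). They prove linear regret for naive bootstraps that cannot discard all observations of an action. They then obtain logarithmic regret by adding pseudo-rewards and resampling in every round. To our knowledge, neither an exact exponent nor a threshold in the group size was known.

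Subsampling alone can explore through purpose-built duels (Baransi et al., 2014; Baudry et al., 2020). Hartigan (1969) showed that random subsample means give exact confidence intervals under symmetric noise. Khorasani and Weyer (2023) turned this into an optimistic bandit algorithm. Our case $G=2$ echoes that result, since a difference of two i.i.d. noises is symmetric and the critical probability is $1/2$. Larger groups lose this symmetry.

### 6.2 Ensemble sampling and KL-regularized bandits

With Gaussian priors and perturbations, linear ensemble sampling needs only logarithmically many members per dimension (Janz et al., 2026). Theorems 1 and 2(b) show that logarithmic regret with a fixed bootstrap scheme can require polynomially many. For KL-regularized bandits, polylogarithmic soft regret is known for optimism (Ji et al., 2026) and exact posterior sampling (Pedramfar and Ravanbakhsh, 2026). The latter's bound for generic estimates is exponential in $1/\beta$, so it does not address weak regularization.

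### 6.3 Techniques

Controlling regret through the reciprocal probability of optimism follows Agrawal and Goyal (2013) and Kveton et al. (2019). Honda and Takemura (2014) found a transition from logarithmic to polynomial regret as the prior of Gaussian Thompson sampling varies. Our lower bound uses the classical Cramér–Lundberg change of measure, and our threshold rests on an inequality of Kober (1958).

## 7 Conclusion

A group-relative baseline changes how sparse a bootstrap must be. The relevant quantity is the probability of keeping a pair of responses, and its critical value is $1/G$. The standard $\mathrm{Poisson}(1)$ bootstrap lies on the safe side only for groups of two.

**Limitations & Future Work:** We analyze exact tabular fits with unlimited replay. Finite buffers, clipping, advantage standardization and a shared trunk are outside the model, so our lower bounds do not contradict the reported performance of POETS. These bounds also require random rewards. For $K\ge3$, our guarantees use the tie-breaking rule of Algorithm 1, which gradient descent need not follow. Our constants are not uniform over instances and may grow rapidly with $K$. Finally, for plain Poisson weights with $K,G\ge3$, we prove failure above $\lambda_c$ and success at order $G^{-2/3}$. Whether $\lambda_c$ is exact there remains open.

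## A Proofs

### A.1 Proof sketches

*Theorem 1.* The fraction of heads open to action $1$ behaves like $\inf_u\prod_lM_{Y_l}(u)$. It falls below $x$ with probability about $x^{\alpha^*}$. Recovery then takes about $1/x$ rounds, or does not occur at all once $x<1/n$.

*Theorem 2.* When successes are rare, an informative lone group contains one success. With probability about $1-1/G$ it belongs to the wrong action, and only a fraction $1-\theta/G$ of the heads miss that comparison. Comparing these two numbers gives the threshold. Kober's inequality shows that no ordered instance has a lower one.

*Theorem 3.* We rotate the noise among the retained responses and apply the same inequality to each orbit. Proposition 1 turns accurate comparisons into a correct ranking of action $1$.

### A.2 Formal proofs

The *type* of a group is its multiset of actions. Only *mixed* groups, which contain at least two distinct actions, affect the fit. By exchangeability of $w$, we may sort every group by action. We can therefore generate a run from independent i.i.d. *stacks*, one per type. Entry $l$ of a stack holds the rewards and the $n$ weight vectors for the $l$-th group of that type.

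Put $\bar\omega:=\mathbb E[\rho_1\rho_2]>0$, and fix a weight vector $w^\circ$ of positive probability with at most one nonzero entry. Let $p_*$ be the infimum of $\pi_{avg}(1)$ over all rounds. By Lemma 4, the upper bounds reduce to proving

$$\mathbb P(p_*\le x)\le Cx^\alpha\qquad\text{for all }n,\ \beta>0\text{ and }x\ge1/n.\tag{5}$$

It suffices to check (5) for $x$ below a small constant.

#### Proof of Proposition 1

Put $z:=\hat r-r$ and $\nabla_ez:=z(a)-z(a')$. Up to a constant, the loss is $\sum_e[\omega_e(\nabla_ez)^2-2\zeta_e\nabla_ez]$. It determines $z$ up to one constant per component, so the masses of the components are free. Minimizing $D_{KL}(\pi_{ref}\|\pi)$ gives each component its reference mass. Since $\pi\propto\pi_{ref}e^{\hat r/\beta}$, the first claim follows.

The normal equations state that $\sum_e\omega_e\nabla_ez\,\nabla_e\phi=\sum_e\zeta_e\nabla_e\phi$ for all $\phi$. Let $\phi$ be the potential of a unit electrical current from $1$ to $a$ with conductances $\omega_e$. The left side then equals $z(1)-z(a)$. No edge carries more than unit current, so $|\nabla_e\phi|\le1/\omega_e$. The maximum principle gives $|\nabla_e\phi|\le\phi(1)-\phi(a)\le1/\omega_{1a}$. This proves (2). For $K=2$, the normal equation gives the stated ratio. ∎

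#### Proof of Theorem 1

**Positivity.** Let $\bar X:=\mathbb E_wX\in[-1,1]$, so that $\mathbb E\bar X=(G-1)\bar\omega\Delta>0$. By Jensen's inequality and $M_Y\ge d$,

$$\log M_Y(u)\ge\chi_u:=\min\big(L,\max(u\bar X,\log d)\big)$$

for any $L>0$. We have $\chi_u\ge u\bar X$ for $u\le L$, and $\chi_u\ge L\max(\bar X,0)+\log d$ for $u>L$. For large $L$, this gives $\mathbb E\chi_u\ge c\min(u,1)$, while $|\chi_u|\le C\min(u,1)$. For all sufficiently small $\alpha>0$, uniformly in $u$,

$$\mathbb Ee^{-\alpha\chi_u}\le1-\alpha\mathbb E\chi_u+\alpha^2\mathbb E\chi_u^2\le1.$$

**Upper bound.** Fix $\alpha<\alpha_1<\alpha_0<\alpha^*$ and $\eta>0$ with $\alpha_1(1-2\eta)>\alpha$.

*Step 1: Lemma 3 applies to $V=X$ on lone groups.* Let $X_k:=\lfloor kX\rfloor/k$, and let finite sets $\mathcal W_k\ni w^\circ$ increase to $\mathbb N_0^G$. Put $M^{(k)}_Y(u):=\mathbb E_w[\mathbf 1_{\mathcal W_k}e^{uX_k}]$, which is at least $\mathbb P(w^\circ)$.

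Suppose $u_k\to u\in[0,\infty]$ along a subsequence. Since $X_k\to X$, with $X_k=0$ whenever $X=0$, Fatou's lemma gives $\liminf M_Y^{(k)}(u_k)\ge M_Y(u)$. Here $M_Y(\infty):=\lim_{v\to\infty}M_Y(v)$. The reverse Fatou lemma and compactness of $[0,\infty]$ now give

$$\limsup_k\ \sup_{u\ge0}\ \mathbb E\big[M_Y^{(k)}(u)^{-\alpha_0}\big]\le1.$$

The variable $q_*$ of Lemma 3 therefore satisfies $\mathbb Eq_*^{-\alpha_1}<\infty$.

*Step 2: late times.* Let $p_m$ be $\pi_{avg}(1)$ after $m$ mixed groups, and set $s_0:=\lceil C_1\log(1/x)\rceil$. Every mixed type has $\mathbb EX\ge\bar\omega\Delta$, and $m$ groups can be split among the stacks in at most $(m+1)^G$ ways. By Hoeffding's inequality, a given head has $\sum X<0$ for some split of some $m\ge s_0$ with probability at most $\sum_{m\ge s_0}(m+1)^Ge^{-cm}$. For large $C_1$, this is at most $x^\alpha$.

By Markov's inequality, at least half of the heads avoid this event, except with probability $2x^\alpha$. Then $p_m\ge\pi_{ref}(1)/2>x$ for all $m\ge s_0$.

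*Step 3: few groups are not lone.* A mixed group drawn while $\pi_{avg}(1)<x^\eta$ fails to be lone with conditional probability at most $Cx^\eta$. Let $k:=\lceil\alpha/\eta\rceil+1$. The probability of $k$ such failures among the first $s_0$ mixed groups is at most $(Cs_0x^\eta)^k\le x^\alpha$.

*Step 4: restarting.* Fix $m_0<s_0$ and condition on a history with $p_{m_0}\ge x^\eta$. Let $b_i$ be the current value of $\pi_i(1)$, and continue with fresh stacks. If the new groups have $\sum X\ge0$ for head $i$, its fitted gap is at least the minimum of zero and its old gap. In that case $\pi_i(1)\ge\min(b_i,\pi_{ref}(1))\ge\pi_{ref}(1)b_i$.

There are at most $Cs_0$ splits with at most $s_0$ new lone groups and at most $k$ other new mixed groups. For each, the resulting ensemble has $\pi_{avg}(1)\ge\pi_{ref}(1)F$, where

$$F:=\frac1n\sum_ib_i\,\mathbf 1\{\text{the new groups have }\textstyle\sum X\ge0\text{ for head }i\}.$$

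Given the rewards in the fresh stacks, $F$ is an average of independent $[0,1]$ variables. A head drops all the non-lone groups with probability at least $d^k$, so the conditional mean of $F$ is at least $x^\eta d^kq_*$.

By Step 1, $q_*\ge x^{1-2\eta}$ except with probability $Cx^{\alpha_1(1-2\eta)}$. Since $n\ge1/x$, Chernoff's bound then gives $F\ge d^kx^{1-\eta}/2$ for all these splits, except with probability $Cs_0\exp(-d^kx^{-\eta}/8)$. For small $x$, this implies $\pi_{avg}(1)>x$. Summed over $m_0$, the exceptional probabilities are at most $Cx^\alpha$.

Finally, suppose $p_m\le x$ for some $m<s_0$. Let $m_0<m$ be the last index with $p_{m_0}\ge x^\eta$, which exists because $p_0=\pi_{ref}(1)$. Outside the event of Step 3, at most $k$ of the groups $m_0+1,\dots,m$ are not lone. An exceptional event of Step 4 must then have occurred. This proves (5), and hence (3).

**Lower bound.** Let $\alpha>\alpha^*$, and choose $u>0$ with $\mathbb E[M_Y(u)^{-\alpha}]>1$. For small $\delta>0$, the bounded variable $\xi:=-\log\mathbb E_we^{u(X+\delta\Omega)}$ still satisfies $\mathbb Ee^{\alpha\xi}>1$. Jensen's inequality gives $\mathbb E\xi<0$. Hence $\mathbb Ee^{\alpha'\xi}=1$ for some $\alpha'\in(0,\alpha)$, and $2\gamma:=\mathbb E[\xi e^{\alpha'\xi}]$ is positive.

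*Step 1: misleading rewards.* Let $\Sigma_m:=\xi_1+\dots+\xi_m$ along the lone stack, and let $\tau$ be the first $m$ with $\Sigma_m>\log N+\gamma$. Define $\mathcal E:=\{\Sigma_m\ge\gamma m\text{ for all }m\le\tau\}$. On this event, $\tau\le2+\gamma^{-1}\log N$.

Tilt each step by $e^{\alpha'\xi}$. Under the tilted law, $\Sigma_m-\gamma m$ has positive drift, so it stays nonnegative forever with positive probability. Since $\Sigma_\tau\le\log N+C$, changing the measure back gives $\mathbb P(\mathcal E)\ge cN^{-\alpha'}$.

*Step 2: the heads follow.* Given the rewards,

$$U_m:=\frac1n\sum_i\exp\Big(\Sigma_m+u\sum_{l\le m}(X_l^i+\delta\Omega_l^i)\Big)$$

is a positive martingale with $U_0=1$. By Ville's inequality, it stays below $e^{\gamma/2}$ with probability at least $1-e^{-\gamma/2}$. Assume this event and $\mathcal E$.

The fraction $f_m$ of heads whose inner sum is nonnegative is at most $e^{\gamma/2-\Sigma_m}$. Thus $f_m\le e^{-\gamma(m-1/2)}$ for $1\le m\le\tau$, and $f_\tau<1/N$. As $f_\tau$ is a multiple of $1/n$, it follows that $f_\tau\le1/T$. Every other head has fitted gap below $-\delta$, and so plays action $1$ with probability at most $Ce^{-\delta/\beta}\le1/T$. If the first $m$ mixed groups are lone, we obtain

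$$1-p_m\ge(1-f_m)(1-1/T).$$

*Step 3: the run follows.* Condition on the stacks. When $\pi_{avg}(1)=p$, the next group containing action $1$ is lone with probability

$$\frac{Gp(1-p)^{G-1}}{1-(1-p)^G}\ge(1-p)^{G-1}.$$

The first $\min(\tau,T)$ such groups are therefore all lone with probability at least

$$\Big[\pi_{ref}(2)\,(1-1/T)^T\prod_{m\ge1}\big(1-e^{-\gamma(m-1/2)}\big)\Big]^{G-1}\ge c.$$

If $\tau<T$, the next $T$ rounds avoid action $1$ with probability at least $(1-1/T)^{2GT}\ge c$.

Altogether, with probability at least $cN^{-\alpha}$, action $1$ appears at most once per group and at most $\tau$ times during the first $T$ rounds. The accumulated gap is then at least $(G-1)\Delta T$. ∎

#### Proof of Theorem 2

(a) The variable $X$ is nondecreasing in the reward of the lone response. By stochastic dominance, it suffices to bound $\mathbb E[M_Y(u)^{-1/\theta}]$ when all $G$ rewards are i.i.d. from $\nu_2$. Fix the rewards and let each response play the lone role:

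$$Z_j:=u\rho_j\sum_k\rho_k(y_j-y_k),\qquad M_j:=\mathbb E_we^{Z_j}.$$

The $Z_j$ vanish outside $S$ and sum to zero. Apply Lemma 1(i) on $S$ and average over $w$. Each pair lies in $S$ with probability $\theta/G$, so every $b\in[0,\infty)^G$ satisfies

$$\sum_jb_j^2(M_j-1)\ge-\frac\theta G\sum_{j<k}(b_j-b_k)^2=-\theta\sum_j(b_j-\bar b)^2 .$$

Lemma 1(ii), with a uniform index $j$, gives $\frac1G\sum_jM_j^{-1/\theta}\le1$. By exchangeability, every $M_j$ has the law of $M_Y(u)$. Taking expectations proves (a).

(b) First let both laws be $\mathrm{Bernoulli}(\mu)$. If every response fails, then $M_Y=1$. If the lone response fails and another succeeds, then $X\le0$, with strict inequality whenever both are kept. In that case $M_Y(\infty)\le1-\theta/G$. Writing $A:=(1-\theta/G)^{-\alpha}$, we obtain

$$\begin{aligned}\lim_{u\to\infty}\mathbb E[M_Y(u)^{-\alpha}]&\ge(1-\mu)\Big[(1-\mu)^{G-1}+\big(1-(1-\mu)^{G-1}\big)A\Big]\\&=1+\mu\big((G-1)A-G\big)+\mathcal O(\mu^2).\end{aligned}$$

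The condition $\alpha>\bar\alpha$ says exactly that $(G-1)A>G$. Hence $\mathbb E[M_Y(u)^{-\alpha}]>1$ for some small $\mu$ and finite $u$. By continuity, this persists if we slightly increase the success probability of action $1$. It also persists if we instead halve all rewards, double $u$, and slightly translate $\nu_1$ upwards. These are the two required instances. The last claim is immediate from the formula for $\bar\alpha$. ∎

#### Proof of Theorem 3

The noises $\epsilon_j:=y_j-r(a_j)$ are i.i.d., and $\Xi_e=\sum\rho_j\rho_k(\epsilon_j-\epsilon_k)$. Set $\delta:=\Delta/K^2$. For a mixed type, let $V$ have the coordinates $\delta\Omega_e+\Xi_e$ and $\delta\Omega_e-\Xi_e$, over all pairs $e$ in that type. Every coordinate has positive mean.

We check the hypothesis of Lemma 3. Round each noise to a finite rational grid, with error at most $\delta/2$, and let $\Xi'_e$ be the resulting statistic. Then $V':=(\pm\Xi'_e)_e\le V$. For finite $\mathcal W\ni w^\circ$, the variable $Z:=\mathbf 1_{\mathcal W}\langle u,V'\rangle$ has the form required by Lemma 2. Its moment generating function $M$ is at least $d$, so

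$$M'=M-\mathbb P(\mathcal W^c)\ge\big(1-\mathbb P(\mathcal W^c)/d\big)M.$$

Taking $\mathcal W$ large verifies the hypothesis.

Let $\mathbf s$ list a number of entries for each mixed stack. Call a head *accurate at $\mathbf s$* if its corresponding partial sum of $V$ is nonnegative in every such stack. An accurate head has $|\zeta_e|\le\delta\omega_e$ for all $e$. The right side of (2) is then below $\Delta$, so $\pi_i(1)\ge\pi_{ref}(1)$.

Given the rewards, the heads are independently accurate at any fixed $\mathbf s$ with probability at least $Q$, the product of the variables $q_*$ of the stacks. Fix $\alpha<\alpha_1<\alpha_0$ and $\eta>0$ with $\alpha_1(1-\eta)\ge\alpha$. Independence and Lemma 3 give $\mathbb EQ^{-\alpha_1}<\infty$. Thus $Q\ge x^{1-\eta}$ except with probability $Cx^\alpha$.

Let $s_0:=\lceil C_1\log(1/x)\rceil$. By Chernoff's bound, a fraction at least $x^{1-\eta}/2$ of the heads is then accurate at each $\mathbf s$ with entries at most $s_0$. The total failure probability is at most $(s_0+1)^C\exp(-x^{-\eta}/8)\le Cx^\alpha$.

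Call a head *unsettled* if, in some stack, a partial sum of length at least $s_0$ has a negative coordinate. For large $C_1$, Hoeffding's inequality bounds the probability of this by $x^{1+\alpha}$. The unsettled fraction is therefore at most $x$, except with probability $x^\alpha$. Any other head that is accurate at $\min(\mathbf s,s_0)$ is also accurate at $\mathbf s$. Outside these exceptional events,

$$p_*\ge\pi_{ref}(1)\,\big(x^{1-\eta}/2-x\big)>x.$$

This proves (5). ∎

#### Proof of Corollary 1

By Theorems 1 and 2(b), no scheme with $\theta>1$ explores. For $\mathrm{Poisson}(1)$ weights, $\theta=G(1-1/e)^2$ exceeds one for $G\ge3$ and is below one for $G=2$. Theorem 3(a) covers $G=2$ and group masks. If $d\ge1/2$ and $\theta\le1/6$, Theorem 3(b) gives $\alpha_0\ge3/(2\log2)-1>1$. ∎

### A.3 Lemmas

We use Kober's inequality (1958): for $m\ge2$ and $b_1,\dots,b_m\ge0$,

$$\sum_jb_j^2-m\Big(\prod_jb_j^2\Big)^{1/m}\le\sum_{j<k}(b_j-b_k)^2.$$

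**Lemma 1.** (i) If $b_1,\dots,b_m\ge0$ have average $\bar b$ and $z_1+\dots+z_m=0$, then

$$\sum_jb_j^2(e^{z_j}-1)\ge-\sum_{j<k}(b_j-b_k)^2=-m\sum_j(b_j-\bar b)^2.$$

(ii) Let $M>0$ be a random variable on a finite probability space and let $\theta\in(0,1]$. If $\mathbb E[b^2(M-1)]\ge-\theta\,\mathrm{Var}(b)$ for all random variables $b\ge0$, then $\mathbb EM^{-1/\theta}\le1$.

*Proof.* (i) The case $m=1$ is trivial. Otherwise, the AM–GM inequality gives $\sum_jb_j^2e^{z_j}\ge m(\prod_jb_j^2)^{1/m}$, and Kober's inequality applies.

(ii) With $H:=1+(M-1)/\theta$, the hypothesis reads $\mathbb E[b^2H]\ge(\mathbb Eb)^2$. Taking $b=\mathbf 1\{H\le0\}$ shows that $H>0$ almost surely. Taking $b=1/H$ then shows that $\mathbb E[1/H]\le1$. Finally, $M=1-\theta+\theta H\ge H^\theta$. ∎

**Lemma 2.** Let $\epsilon_1,\dots,\epsilon_G$ be i.i.d., finitely valued and independent of $w$. Let $Z=\sum_jh_j(w)\epsilon_j$, where $h$ is bounded, vanishes outside $S$ and sums to zero. Then $M:=\mathbb E_we^Z$ satisfies $\mathbb EM^{-\alpha_0}\le1$ for either value of $\alpha_0$ in Theorem 3, whenever that value is applicable and positive.

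*Proof.* Let $f\ge0$ be a function of $\epsilon$, and put $f_S:=\mathbb E[f\mid(\epsilon_j)_{j\in S}]$. Fix $w$ with $m:=|S|\ge2$. Cyclically rotating the coordinates in $S$ preserves the law of $\epsilon$, and the $m$ rotated values of $Z$ sum to zero. Apply Lemma 1(i) to these and to the rotated values of $\sqrt{f_S}$. Taking expectations gives

$$\mathbb E_\epsilon[f(e^Z-1)]=\mathbb E_\epsilon[f_S(e^Z-1)]\ge-m\,\mathrm{Var}\big(\sqrt{f_S}\big).\tag{6}$$

In case (a), $Z$ can be nonzero only if $|S|=G$, which has probability $\theta/G$. Averaging (6) gives $\mathbb E[f(M-1)]\ge-\theta\,\mathrm{Var}(\sqrt f)$, and Lemma 1(ii) applies.

In case (b), write $\mathrm{Ent}(f):=\mathbb E[f\log f]-\mathbb Ef\log\mathbb Ef$. We have $\mathrm{Var}(\sqrt f)\le\mathrm{Ent}(f)$. Indeed, when $\mathbb Ef=1$, Jensen's inequality gives

$$1-(\mathbb E\sqrt f)^2\le-2\log\mathbb E\sqrt f\le\mathbb E[f\log f].$$

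Han's subset inequality (1978), in its relative entropy form for a product measure, states that the average of $\mathrm{Ent}(f_S)$ over sets of size $m$ is at most $(m/G)\,\mathrm{Ent}(f)$. Moreover, $m^2\le2m(m-1)$ for $m\ge2$, and $\mathbb E[|S|(|S|-1)]=(G-1)\theta$. Averaging (6) therefore gives

$$\mathbb E[f(1-M)]\le2\theta\,\mathrm{Ent}(f).$$

The choice $f=e^{(1-M)/(2\theta)}$ yields $\mathbb Ef\le1$. Since $M\ge d$, it remains to show that

$$\varphi(v):=2\theta\alpha_0\big(e^{(1-v)/(2\theta)}-1\big)-(v^{-\alpha_0}-1)\ge0\qquad\text{for }v\ge d.$$

We have $\varphi(1)=0$, and $\varphi'(v)$ has the sign of $v-1-\frac{1-d}{\log(1/d)}\log v$. This convex function vanishes at $d$ and at $1$. Hence $\varphi$ decreases on $[d,1]$ and increases afterwards. ∎

**Lemma 3.** Let $Y$ be independent of $w$, and let $V(Y,w)\in\mathbb R^D$ be bounded with $\mathbb EV>0$. Vector inequalities are coordinatewise. Fix $\alpha_0>0$. Suppose that for every $\varepsilon>0$ there are a finite set $\mathcal W\ni w^\circ$ and a measurable $V'\le V$ such that:

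- for $w\in\mathcal W$, $V'$ takes finitely many values, all rational, and $V'(\cdot,w^\circ)=0$;
- $M'_Y(u):=\mathbb E_w[\mathbf 1_{\mathcal W}e^{\langle u,V'\rangle}]$ satisfies $\mathbb E[M'_Y(u)^{-\alpha_0}]\le e^\varepsilon$ for all $u\ge0$.

For i.i.d. copies $(Y_l,w_l)$, define

$$q_s:=\mathbb P\Big(\sum_{l\le s}V(Y_l,w_l)\ge0\ \Big|\ Y_1,\dots,Y_s\Big),\qquad q_*:=\inf_{s\ge0}q_s.$$

Then $\mathbb Eq_*^{-\alpha}<\infty$ for every $\alpha\in(0,\alpha_0)$.

*Proof.* Fix $\varepsilon$, and remove the elements of probability zero from $\mathcal W$. Classify $Y$ by the table $y=(V'(Y,w))_{w\in\mathcal W}$. There are finitely many classes. Let $s_y$ count the members of class $y$ among $Y_1,\dots,Y_s$. For arrays $m\ge0$ with row sums $s_y$, put

$$H(m):=\sum_{y,w}m_{yw}\log\frac{m_{yw}}{s_y\mathbb P(w)}.$$

Let $\mathcal K$ be the cone of all arrays $m\ge0$ with $\sum_{y,w}m_{yw}V'(y,w)\ge0$. The Gibbs variational formula and the minimax theorem give

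$$\inf_{u\ge0}\prod_yM'_y(u)^{s_y}=e^{-H(m)},$$

where $m$ minimizes $H$ over the arrays in $\mathcal K$ with these row sums. Such arrays exist because $V'(\cdot,w^\circ)=0$.

The cone $\mathcal K$ is rational and polyhedral, so it is generated by finitely many nonnegative integer arrays. Express $m$ in these generators, round the coefficients down, and put each row's remainder in column $w^\circ$. This gives an integer array $m'\in\mathcal K$ with the same row sums, at bounded distance from $m$. Hence $H(m')\le H(m)+C_\varepsilon\log(s+2)$.

By the multinomial formula and Stirling's bounds, the weights realize the counts $m'$ with probability at least $(s+2)^{-C_\varepsilon}e^{-H(m')}$. In that case $\sum V\ge\sum V'\ge0$. Consequently,

$$q_s\ge(s+2)^{-C_\varepsilon}\inf_{u\ge0}\prod_yM'_y(u)^{s_y}.$$

For each count vector $(s_y)$ and each $u\ge0$,

$$\mathbb P\big((s_y)\big)\prod_yM'_y(u)^{-\alpha_0s_y}\le\big(\mathbb E[M'_Y(u)^{-\alpha_0}]\big)^s\le e^{\varepsilon s}.$$

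Take the supremum over $u$ and sum over the polynomially many count vectors. This gives $\mathbb Eq_s^{-\alpha_0}\le(s+2)^{C_\varepsilon}e^{\varepsilon s}$.

Separately, Hoeffding's and Markov's inequalities give $\mathbb P(q_s\le1/2)\le2De^{-c_0s}$, with $c_0>0$ independent of $\varepsilon$. For $x<1/2$, put $s_0:=\lceil(\alpha_0/c_0)\log(1/x)\rceil$. A union bound, split at $s_0$, gives

$$\mathbb P(q_*\le x)\le x^{\alpha_0}(s_0+2)^{C_\varepsilon+1}e^{\varepsilon s_0}+Cx^{\alpha_0}.$$

As $\varepsilon$ is arbitrary, this is $\mathcal O(x^{\alpha'})$ for every $\alpha'<\alpha_0$. Integrating proves the claim. ∎

**Lemma 4.** For any $K$ and any reward laws, if (5) holds for all $\alpha\in(0,\alpha_0)$, then so does (3).

*Proof.* Fix an action $a\ne1$ and put $L:=\lceil C_1\log T\rceil$. Let $m_e$ be the number of earlier groups that contain both actions of the pair $e$.

*Rounds with $m_{1a}\ge L$.* Fix a head. In a stack whose type contains $e$, the $\Xi_e$ are centered and the $\Omega_e$ have mean at least $\bar\omega$. Apply Hoeffding's inequality with a union bound over stacks, pairs and lengths up to $T$. With probability at least $1-1/T$, in every round and for every $e$,

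$$|\zeta_e|\le\sqrt{Cm_e\log T},\qquad\omega_e\ge\bar\omega m_e-\sqrt{Cm_e\log T}.$$

If $m_{1a}\ge L$ and $C_1$ is large, then $\omega_{1a}>0$ and $\max(\omega_e,\omega_{1a})\ge\bar\omega\max(m_e,L)/2$. The right side of (2) is then at most $C/\sqrt{C_1}\le\Delta/2$. The head plays $a$ with probability at most $Ce^{-\Delta/(2\beta)}\le C/T$. Averaging over heads, these rounds contribute at most $C$ expected plays of $a$.

*Rounds with $m_{1a}<L$.* Let $I_t$ indicate that $m_{1a}<L$ and that the first two actions sampled in round $t$ are $1$ and $a$. Then $\sum_tI_t\le L$, and the conditional mean of $I_t$ is

$$P_t=\mathbf 1\{m_{1a}<L\}\,\pi_{avg}(1)\,\pi_{avg}(a).$$

The process $\exp\sum_t(P_t/2-I_t)$ is a supermartingale. Thus $\sum_{t\le T}P_t\le2(L+\log T)$ with probability at least $1-1/T$. On that event, $\pi_{avg}(a)$ sums to at most $C\log T/p_*$ over these rounds.

Summing over $a$ gives $R_T\le C+C\,\mathbb E\min(T,\log T/p_*)$. Choose $\alpha'\in(\alpha,\alpha_0)$ with $\alpha'\ne1$. By (5),

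$$\mathbb E\min\Big(T,\frac{\log T}{p_*}\Big)\le\log T+C\int_{\log T}^T\Big[\Big(\frac{\log T}{v}\Big)^{\alpha'}+n^{-\alpha'}\Big]dv\le C\,(\log T+TN^{-\alpha}).\qquad∎$$
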